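\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Spectral preconditioners built from noisy eigenvectors: the spectrum and the exact worst-case delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral preconditioners for a symmetric positive definite matrix are built from the eigenvectors of its $r$ smallest eigenvalues. We add Gaussian noise, no larger in mean square than these vectors, and study the deflation, coarse grid correction and adapted deflation preconditioners in exact arithmetic. The eigenvalues that appear in a gap of the remaining spectrum are located by $r$ scalar equations. For deflation the relative error is $O(\sqrt{r/d})$ in probability when $d\gg r$ of the remaining eigenvalues lie above the gap. The constant does not depend on the matrix or on the noise level. In the limit of large dimension, a small eigenvalue survives exactly when the noise exceeds an explicit threshold. We then determine the worst-case effect on the deflated conjugate gradient method. Suppose that exact deflation reaches a given tolerance in $k$ steps for every right hand side. In the limit of small noise, the best possible error bound is a Chebyshev staircase delayed by an explicit integer $\Delta_r(k)$, which equals $k\log_2k$ when $r=1$ and $k$ is a power of two. Gaussian noise comes arbitrarily close to this bound with probability tending to one, on very ill-conditioned matrices that depend on the noise level.
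\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD), and let
$$Ax=b$$
be solved by a Krylov subspace method. A spectral preconditioner treats the small eigenvalues of $A$ by means of a coarse grid space, the range of a full rank matrix $Z\in\mathbb{R}^{n\times r}$. With $E=Z^TAZ$, the deflation, coarse grid correction and adapted deflation preconditioners \cite{Tang,Zhao} are
$$P_D=I-AZE^{-1}Z^T,\qquad P_C=I+ZE^{-1}Z^T,\qquad P_A=P_D+ZE^{-1}Z^T.$$
The ideal choice is $Z=V$, where $V$ holds orthonormal eigenvectors for the $r$ smallest eigenvalues.

Zhao \cite{Zhao,Zhao2} bounds the extreme eigenvalues of the three preconditioned matrices in terms of the largest angle $\theta$ between the ranges of $Z$ and $V$. The first experiment in \cite{Zhao} uses a special perturbation, namely $V$ plus a random matrix. There, noise of amplitude $10^{-5}$ still costs iterations, and $P_C$ recovers more slowly than $P_A$ as the noise decreases. This suggests a question that bounds on extreme eigenvalues leave open. What spectrum does noise in the eigenvectors produce, and how many iterations can arbitrarily weak noise cost?

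We answer it for $Z=V+\sigma G$, where $G$ is a standard Gaussian matrix and $(n-r)\sigma^2\le1$. Theorem \ref{th:spectrum} locates the eigenvalues in any gap whose effective dimension is large compared with $r$. Its error bound is relative and has an absolute constant. Theorems \ref{th:upper} and \ref{th:lower} determine the worst-case convergence curve of the deflated conjugate gradient method (CG) in the limit of small noise. They give its exact value at every step, for every $r$, every tolerance and every iteration count $k\ge2$ of exact deflation.

Deterministic perturbations have been studied by several authors. Giraud and Gratton \cite{GG} expand the preconditioned eigenvalues to first order. Kahl and Rittich \cite{KR} bound the effective condition number of $P_DA$ in terms of $\theta$. Diouane, G\"urol, Mouhtal and Orban \cite{DGMO} compare the errors of deflated and preconditioned CG, up to second order terms, when the eigenvectors come from a nearby matrix. These results are either expansions about a fixed matrix or bounds on the ends of the spectrum.

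In Section 3 we reduce the problem to an $r\times r$ matrix and use the concentration of its entries. This method is taken from Benaych-Georges and Nadakuditi \cite{BGN}, and the threshold in Corollary \ref{co:transition} is a phase transition of the kind found in \cite{BBP,BGN}. Those results assume a limiting spectral distribution, and finite-size estimates such as \cite{KY} concern particular ensembles. For preconditioning we need an arbitrary matrix, with eigenvalues far below any additive error term. Lemma \ref{le:safe} supplies the required uniformity.

For iteration counts, the closest result is that of Farrell \cite{Farrell}: a change of rank $r$ multiplies the number of distinct eigenvalues of a diagonalizable matrix by at most $r+1$. This controls exact termination only. At a positive tolerance, Theorem \ref{th:lower} rules out any factor that depends on $r$ alone. Section 4 uses two classical ideas. Isolated eigenvalues can be annihilated by linear factors \cite{AL}, and a tight cluster of large eigenvalues may need several roots of the CG polynomial \cite{GS,CLS}.

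Section 2 collects facts that hold for every coarse grid space. Section 3 describes the spectrum under noise, and Section 4 analyses the convergence. Section 5 evaluates the formulas in examples. We assume exact arithmetic and an exact $E^{-1}$ throughout.

\section{Arbitrary coarse grid space}
Let the eigenvalues of $A$ satisfy $0<\lambda_1\le\dots\le\lambda_r<\lambda_{r+1}\le\dots\le\lambda_n$, and write
$$A=V\Lambda V^T+V_\perp\Lambda_\perp V_\perp^T,\qquad N=n-r,$$
where $(V,V_\perp)$ is orthogonal, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ and $\Lambda_\perp=\mathrm{diag}(\lambda_{r+1},\dots,\lambda_n)$.

Put $W=A^{1/2}Z$. Then $\Pi=WE^{-1}W^T$ is an orthogonal projector, and
$$P_DA=A^{1/2}(I-\Pi)A^{1/2},\qquad A^{1/2}P_CA^{1/2}=A+\Pi.$$
Hence the nonzero eigenvalues of $P_DA$ are those of the compression of $A$ to $\ker W^T$. The matrix $A^{1/2}P_AA^{1/2}=A(I-\Pi)+\Pi$ is block triangular. So $P_AA$ has the spectrum of $P_DA$ with the $r$ zeros replaced by ones \cite{Tang}, and its spectrum needs no separate treatment.

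We set $c=0$ when discussing $P_D$ and $c=1$ when discussing $P_C$. In both cases $\mu_1\le\mu_2\le\cdots$ are the nonzero eigenvalues of the preconditioned matrix. Let $\nu(x)$ and $\nu_A(x)$ be the numbers of $\mu_j$ and of $\lambda_j$ that are less than $x$. Let $\mathrm{pos}(M)$ be the number of positive eigenvalues of a symmetric matrix $M$. The following inertia count is standard.

\begin{lemma}\label{le:count}
If $x>0$ is not an eigenvalue of $A$, then
$$\nu(x)=\nu_A(x)-r+\mathrm{pos}(M(x)),\qquad M(x)=Z^T\big(A(A-xI)^{-1}+cA\big)Z.$$
\end{lemma}
\begin{proof}
We count the negative eigenvalues of
$$\begin{pmatrix}A-xI&W\\ W^T&-cE\end{pmatrix}$$
in two ways. Eliminating $A-xI$ leaves $-M(x)$, so the count is $\nu_A(x)+\mathrm{pos}(M(x))$.

If $c=1$, eliminating $-E$ leaves $A+\Pi-xI$, so the count is $r+\nu(x)$. If $c=0$, split $\mathbb{R}^n$ into the range of $W$ and $\ker W^T$. The first part and the last $r$ coordinates give a block $\left(\begin{smallmatrix}H&W_1\\W_1^T&0\end{smallmatrix}\right)$ with $W_1$ invertible. This block has $r$ negative eigenvalues, and the leading block of its inverse is zero. Eliminating it leaves the compression of $A-xI$ to $\ker W^T$, so the count is again $r+\nu(x)$.
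\end{proof}

In particular, with $\lambda_j=\infty$ for $j>n$,
\begin{equation}\label{eq:interlace}
\lambda_j\le\mu_j\le\lambda_{j+r}.
\end{equation}
Thus an open interval free of eigenvalues of $A$ contains at most $r$ of the $\mu_j$. Also, an eigenvalue of $A$ of multiplicity greater than $r$ is one of the $\mu_j$. We need one more bound, of the type given in \cite{KR}.

\begin{lemma}\label{le:angle}
For $c=0$ we have $1/\mu_1\le\sin^2\theta/\lambda_1+1/\lambda_{r+1}$.
\end{lemma}
\begin{proof}
Let $0\ne v\in\ker W^T$ and $y=A^{1/2}v$. Then $Z^Ty=0$, so $\|V^Ty\|_2\le\|y\|_2\sin\theta$. Therefore $v^Tv/v^TAv=y^TA^{-1}y/y^Ty\le\sin^2\theta/\lambda_1+1/\lambda_{r+1}$.
\end{proof}

\section{Coarse grid space spanned by noisy eigenvectors}
In this section
\begin{equation}\label{eq:noise}
Z=V+\sigma G,\qquad 0<\tau:=N\sigma^2\le1,
\end{equation}
where $G\in\mathbb{R}^{n\times r}$ has independent standard normal entries. The matrices $G_1=V^TG$ and $G_2=V_\perp^TG$ are again standard Gaussian. Almost surely $R=(I+\sigma G_1)^{-1}$ exists, and
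\begin{equation}\label{eq:ZR}
ZR=V+\sigma V_\perp G_2R.
\end{equation}
Hence $\tan\theta=\sigma\|G_2R\|_2$. For fixed $r$ and $\tau$, it follows that $\tan^2\theta\to\tau$ in probability as $N\to\infty$.

For $i=1,\dots,r$ define the deterministic function
\begin{equation}\label{eq:psi}
\psi_i(x)=\frac{\lambda_i}{\lambda_i-x}+c\lambda_i+\sigma^2\sum_{j>r}\Big(\frac{\lambda_j}{\lambda_j-x}+c\lambda_j\Big).
\end{equation}
It is positive on $(0,\lambda_i)$ and strictly increasing on every interval free of poles. It tends to $+\infty$ on the left of each pole and to $-\infty$ on the right.

A \emph{gap} is a component of $(0,\infty)\setminus\{\lambda_{r+1},\dots,\lambda_n\}$, with the unbounded component omitted when $c=0$. Each $\psi_i$ has exactly one zero in each gap, and this zero exceeds $\lambda_i$.

Let $0<\eta\le1/3$. We call $x>0$ a \emph{test point} if it is not an eigenvalue of $A$ and $[(1-\eta)x,(1+\eta)x]$ lies in a gap. We call an index $i$ \emph{safe} at $x$ in either of two cases:
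\begin{itemize}
\item $\psi_i(x)>0$ and $\psi_i$ has no zero in $[(1-\eta)x,x]$;
\item $\psi_i(x)<0$ and $\psi_i$ has no zero in $[x,(1+\eta)x]$.
\end{itemize}
For a safe index, $|\psi_i(x)|$ controls the sums that govern the random fluctuations, despite the cancellation in (\ref{eq:psi}).

\begin{lemma}\label{le:safe}
Let $i$ be safe at a test point $x$. Put $f_j=\lambda_j/(\lambda_j-x)$ and
$$\Phi=\sigma^2\sum_{j>r}(f_j+c\lambda_j),\qquad S=\sigma^2\sum_{j>r}(f_j^2+c\lambda_j).$$
Then $\eta|\Phi|\le3|\psi_i(x)|$ and $\eta S\le5|\psi_i(x)|$.
\end{lemma}
\begin{proof}
Let $x'=(1-\eta)x$ if $\psi_i(x)>0$, and $x'=(1+\eta)x$ otherwise. Moving from $x$ toward $x'$, we would meet a zero of $\psi_i$ before any pole. So the closed interval between them contains neither, and $|\psi_i(x)|\ge|\psi_i(x)-\psi_i(x')|$. The differences
$$\frac{\lambda_j}{\lambda_j-x}-\frac{\lambda_j}{\lambda_j-x'}=\frac{\lambda_j(x-x')}{(\lambda_j-x)(\lambda_j-x')},\qquad j=i\ \mbox{ or }\ j>r,$$
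all have the same sign. For $j>r$ we have $|\lambda_j-x'|\le2|\lambda_j-x|$, so the modulus is at least $\frac\eta2f_j(f_j-1)$. If $\lambda_i<x$, then $|\lambda_i-x'|\le2x$, so the modulus for $j=i$ is at least $\frac\eta2|f_i|$. Writing $f^\pm=\max\{\pm f,0\}$, we obtain
$$\Omega:=f_i^-+\sigma^2\sum_{j>r}f_j(f_j-1)\le\frac2\eta|\psi_i(x)|.$$

Put $\Phi_+=\sigma^2\sum_{j>r}(f_j^++c\lambda_j)$ and $\Phi_-=f_i^-+\sigma^2\sum_{j>r}f_j^-$. Every $f_j$ is negative or greater than one, so $\Phi_-\le\Omega$. Since $\psi_i(x)\ge\Phi_+-\Phi_-$,
$$\Phi_+\le|\psi_i(x)|+\Omega\le\frac3\eta|\psi_i(x)|.$$
The first claim follows from $-\Phi_-\le\Phi\le\Phi_+$. The inequality $f^2\le f(f-1)+f^+$ gives $S\le\Omega+\Phi_+$, which proves the second.
\end{proof}

Fix a gap $(\alpha,\beta)$. Let $q$ be the number of eigenvalues of $\Lambda_\perp$ that are at most $\alpha$. By (\ref{eq:interlace}), only $\mu_{q+1},\dots,\mu_{q+r}$ can lie in the gap. Let $\hat\mu_i$ be the point of the closure of the gap nearest to $\mu_{q+i}$. Let $\zeta_1\le\dots\le\zeta_r$ be the zeros of $\psi_1,\dots,\psi_r$ in the gap, sorted by size. We define the effective dimension of the gap by
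$$d=\frac{N-q+c\tr\Lambda_\perp}{1+c\lambda_n}\le N.$$
For deflation, $d$ is the number of eigenvalues of $\Lambda_\perp$ above the gap.

\begin{theorem}\label{th:spectrum}
Let $Z$ be given by (\ref{eq:noise}). Let $t>0$ satisfy $150\sqrt{(4r+t)/d}\le1$. Then with probability at least $1-e^{-t}$,
$$\Big|\ln\frac{\hat\mu_i}{\zeta_i}\Big|\le150\sqrt{\frac{4r+t}{d}},\qquad i=1,\dots,r.$$
\end{theorem}
\begin{proof}
Put $u=4r+t$ and $\eta=50\sqrt{u/d}\le1/3$. Note that $(1+\eta)/(1-\eta)<e^{3\eta}$. If $e^{3\eta}\zeta_i\ge\beta$, the upper bound on $\hat\mu_i$ is trivial. Otherwise choose a test point $x=x_i^+$ with $[(1-\eta)x,(1+\eta)x]\subset(\zeta_i,e^{3\eta}\zeta_i)$. If $e^{-3\eta}\zeta_i\le\alpha$, the lower bound is trivial. Otherwise choose a test point $x=x_i^-$ with $[(1-\eta)x,(1+\eta)x]\subset(e^{-3\eta}\zeta_i,\zeta_i)$. This gives at most $2r$ points, none depending on $G$.

Let $x$ be one of them, and let $D=\mathrm{diag}(f_j+c\lambda_j)_{j>r}$. By (\ref{eq:ZR}),
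\begin{gather*}
R^TM(x)R=\mathrm{diag}(\psi_1(x),\dots,\psi_r(x))+F,\\
F=\Phi\,(R^TR-I)+\sigma^2R^T\big(G_2^TDG_2-(\tr D)I\big)R.
\end{gather*}
We first bound $D$ in terms of $S$. Since $f_j>1$ for $\lambda_j>x$, we have $S\ge\sigma^2d(1+c\lambda_n)$. Moreover $(f_j+c\lambda_j)^2\le(1+c\lambda_n)(f_j^2+c\lambda_j)$ by the Cauchy--Schwarz inequality, and $|f_j|\le1+1/\eta$ for $j>r$. Therefore
\begin{equation}\label{eq:D}
\sigma^2\|D\|_F\le\frac{S}{\sqrt d},\qquad \sigma^2\|D\|_2\le\frac{2\sigma^2(1+c\lambda_n)}{\eta}\le\frac{2S}{\eta d}.
\end{equation}

For a fixed unit vector $v$, the quantity $v^TG_2^TDG_2v-\tr D$ has the form $\sum_jD_{jj}(g_j^2-1)$ with independent standard normal $g_j$. Its modulus exceeds $2\|D\|_F\sqrt u+2\|D\|_2u$ with probability at most $2e^{-u}$. This is the bound of \cite[Lemma 1]{LM}; it holds for weights of either sign because $\ln\mathbb{E}e^{y(g_j^2-1)}\le y^2/(1-2|y|)$ for $|y|<1/2$. The unit sphere of $\mathbb{R}^r$ has a $1/4$-net of at most $9^r$ points, and the norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on the net \cite[Lemmas 5.2 and 5.4]{Ver}. Also $\|G_1\|_2\le2\sqrt r+\sqrt{4r+2t}\le2\sqrt u$, except with probability $2e^{-2r-t}$ \cite[Corollary 5.35]{Ver}. Since
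$$4r\,9^re^{-u}+2e^{-2r-t}<e^{-t},$$
with probability at least $1-e^{-t}$ we have, at all the chosen points,
$$\|G_2^TDG_2-(\tr D)I\|_2\le4\|D\|_F\sqrt u+4\|D\|_2u,\qquad \sigma\|G_1\|_2\le2\sqrt{u/N}\le\eta/25.$$
Assume that this event occurs. Then $\|R\|_2^2\le1.03$ and $\|R^TR-I\|_2\le\eta/10$. With (\ref{eq:D}) we get
$$\|F\|_2\le\frac{\eta|\Phi|}{10}+1.03\Big(\frac4{50}+\frac8{2500}\Big)\eta S\le\frac{\eta}{10}(|\Phi|+S).$$
By Lemma \ref{le:safe}, $\|F\|_2\le0.8|\psi_l(x)|$ for every safe index $l$. Hence $R^TM(x)R$ is positive definite on the coordinates of the safe indices with $\psi_l(x)>0$. It is negative definite on those of the safe indices with $\psi_l(x)<0$.

Let $h$ be the number of $l\le r$ with $\lambda_l>x$. Then $\nu_A(x)=q+r-h$, and Lemma \ref{le:count} gives
$$\nu(x)=q-h+\mathrm{pos}(M(x)).$$
Take $x=x_i^+$. The $h$ indices with $\lambda_l>x$ are safe with $\psi_l(x)>0$. So are the $i$ indices that belong to $\zeta_1,\dots,\zeta_i$, and these have $\lambda_l<x$. Thus $\mathrm{pos}(M(x))\ge h+i$, which gives $\mu_{q+i}<x<e^{3\eta}\zeta_i$.

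Take $x=x_i^-$. Among the indices that belong to $\zeta_i,\dots,\zeta_r$, at least $r-i+1-h$ have $\lambda_l<x$. These are safe with $\psi_l(x)<0$. Thus $\mathrm{pos}(M(x))\le h+i-1$, which gives $\mu_{q+i}\ge x>e^{-3\eta}\zeta_i$. The test points lie in the gap, so both bounds pass to $\hat\mu_i$.
\end{proof}

Theorem \ref{th:spectrum} is most useful in the lowest gap $(0,\lambda_{r+1})$, where $d=N$ for deflation. Let $z_i$ be the zero of $\psi_i$ in this gap, and let $\bar\lambda=\tr\Lambda_\perp/N$. The equation $\psi_i(z_i)=0$ reads
$$z_i=\lambda_i+\frac{\lambda_i}{c\lambda_i+\tau(\phi+c\bar\lambda)},\qquad \phi=\frac1N\sum_{j>r}\frac{\lambda_j}{\lambda_j-z_i}.$$
Since $1\le\phi\le(1-z_i/\lambda_{r+1})^{-1}$, we find
\begin{equation}\label{eq:z0}
\frac1{z_i^0}\le\frac1{z_i}\le\frac1{z_i^0}+\frac1{\lambda_{r+1}},\qquad z_i^0=\lambda_i+\frac{\lambda_i}{c\lambda_i+\tau(1+c\bar\lambda)}.
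\end{equation}
For deflation $z_i^0=\lambda_i(1+\tau)/\tau$, which is asymptotically $\lambda_i/\sin^2\theta$. So noisy deflation multiplies each small eigenvalue by about $1/\sin^2\theta$, as long as the product stays well below $\lambda_{r+1}$. As $z_1<\lambda_{r+1}$, noise also attains the bound of Lemma \ref{le:angle} asymptotically within a factor two. When $\lambda_i\ll\tau(1+\bar\lambda)$, the value $z_i^0$ for $P_C$ is about that for $P_D$ with the noise variance multiplied by $1+\bar\lambda$.

\begin{corollary}\label{co:transition}
Fix $\Lambda$ and $\tau\in(0,1]$, and let $N\to\infty$. Assume that $\lambda_n$ stays bounded, that $\lambda_{r+1}\to\beta>\lambda_r$, and that the empirical eigenvalue distribution of $\Lambda_\perp$ converges weakly to $\omega$. Put
$$\Psi(x)=\int\Big(\frac{y}{y-x}+cy\Big)d\omega(y)\in(0,\infty],\qquad 0<x\le\beta.$$
If
\begin{equation}\label{eq:threshold}
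\tau\Psi(\beta)>\frac{\lambda_i}{\beta-\lambda_i}-c\lambda_i,
\end{equation}
let $z_i^\infty\in(\lambda_i,\beta)$ solve $\tau\Psi(x)=\lambda_i/(x-\lambda_i)-c\lambda_i$. Otherwise let $z_i^\infty=\beta$. Then the numbers $\min\{\mu_i,\beta\}$, $i\le r$, converge almost surely to the $z_i^\infty$ sorted by size.
\end{corollary}
\begin{proof}
On $(\lambda_i,\beta)$ the function $\psi_i$ converges pointwise to $\lambda_i/(\lambda_i-x)+c\lambda_i+\tau\Psi(x)$. This limit increases strictly from $-\infty$, and it has a zero there exactly when (\ref{eq:threshold}) holds. Hence $z_i\to z_i^\infty$. In the lowest gap $d\ge N/(1+\lambda_n)$. Apply Theorem \ref{th:spectrum} with $t=2\ln N$ and the Borel--Cantelli lemma.
\end{proof}

Corollary \ref{co:transition} shows that below all $r$ thresholds, noisy deflation has in the limit the same smallest nonzero eigenvalue as exact deflation. However, Theorem \ref{th:spectrum} also places eigenvalues in the higher gaps. The next section determines their cost.

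\section{Convergence of the deflated system}
From now on $c=0$. For a finite set $X\subset(0,\infty)$ define
$$\cE_m(X)=\min_{\deg p\le m,\ p(0)=1}\ \max_{x\in X}|p(x)|.$$
For a matrix, $\cE_m$ refers to the set of its nonzero eigenvalues. Deflated CG is CG applied to the nonsingular part of $P_DA$; see \cite[Section 2]{DGMO}. By Greenbaum's theorem \cite{Gre}, $\cE_m(P_DA)$ is the maximum over all right hand sides of the ratio of the $A$-norms of the errors at steps $m$ and $0$. For $Z=V$ it equals $\cE_m(\Lambda_\perp)$.

Define integers $a_j$ and $\Delta_r(k)$ by
\begin{equation}\label{eq:Delta}
a_1=0,\qquad a_{j+1}=r+\Big\lceil\frac{a_1+\dots+a_j}{j}\Big\rceil,\qquad \Delta_r(k)=r(k-1)+\sum_{j=1}^ka_j.
\end{equation}
We write $w_j=a_1+\dots+a_j+rj$, so that $a_{j+1}=\lceil w_j/j\rceil$.

\begin{lemma}\label{le:growth}
The sequence $a_j$ is nondecreasing, and
$$\Delta_r(k)=\frac{k\ln k}{\ln(1+1/r)}+O(rk)$$
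with an absolute constant. If $r=1$, then $a_j=\lceil\log_2j\rceil$ and $\Delta_1(k)=k(l+1)-2^l$, where $l=\lceil\log_2k\rceil$.
\end{lemma}
\begin{proof}
From $w_{j+1}\ge w_j+w_j/j+r$ we get $w_{j+1}/(j+1)\ge w_j/j+r/(j+1)$. So $a_j$ is nondecreasing and unbounded.

For $m\ge0$ let $J_m=\max\{j:a_j\le m\}$ and $e_m=w_{J_m}-mJ_m$. Then $e_m\ge1$ because $a_{J_m+1}>m$, and $e_m\le r$ because $w_j\le ja_j+r$ for all $j$. Since $a_j=m+1$ for $J_m<j\le J_{m+1}$,
$$e_{m+1}=e_m-J_m+r(J_{m+1}-J_m).$$
Put $y_m=rJ_m-e_m+1$ and $\rho=1+1/r$. Then $J_m=\lceil y_m/r\rceil$ and
$$y_{m+1}=y_m+J_m=\lceil\rho y_m\rceil,\qquad y_{r-1}=r.$$
This is the recursion of the Josephus problem \cite{OW}. For $r=1$ it gives $J_m=2^m$, and the explicit formulas follow by summation.

In general $y_{m+1}\ge\rho y_m$ and $y_{m+1}+r\le\rho(y_m+r)$. Hence $\rho^{m-r+1}\le J_m\le2\rho^{m-r+1}\le\rho^{m+1}$ for $m\ge r-1$. For $j\ge2$ and $m=a_j$ we have $J_{m-1}<j\le J_m$, so $\log_\rho j-1\le a_j<\log_\rho j+r$. Now sum over $j$ and use $1/\ln\rho\le r+1$.
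\end{proof}

The next lemma shows that degree $\Delta_r(k)$ suffices to annihilate $r$ points between each two consecutive roots of a residual polynomial, without any growth where that polynomial is small.

\begin{lemma}\label{le:annihilate}
Let $p(x)=\prod_{j=1}^k(1-x/\xi_j)$ with $0<\xi_1<\dots<\xi_k$. Let $0<\epsilon<1$ and $K=\{x>0:|p(x)|\le\epsilon\}$. Let $Y\subset(\xi_1,\xi_k)\setminus K$ have at most $r$ points in each interval $(\xi_j,\xi_{j+1})$. Then there is a polynomial $g$ of degree $\Delta_r(k)$ with $g(0)=1$, $g=0$ on $Y$, and $|g|\le1$ on $K$.
\end{lemma}
\begin{proof}
Let $\gamma_j$ be the only critical point of $p$ in $(\xi_j,\xi_{j+1})$, and put $\gamma_0=0$, $\gamma_k=\infty$. For $j<k$, list the points of $Y$ in $(\xi_j,\xi_{j+1})$ and add copies of $\gamma_j$ until the list $Y_j$ has $r$ entries. Define
$$g(x)=\prod_{j=1}^k\Big(1-\frac x{\xi_j}\Big)^{a_j}\ \prod_{j=1}^{k-1}\prod_{y\in Y_j}\Big(1-\frac xy\Big).$$
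Only the bound on $K$ needs proof.

Let $x\in K$, choose $j$ with $\gamma_{j-1}\le x\le\gamma_j$, and put $u_i=|1-x/\xi_i|$. The set $(\xi_i,\xi_{i+1})\setminus K$ is either empty or an interval that contains $\gamma_i$ but not $x$. Thus for $i<j$, every $y\in Y_i$ satisfies $\xi_i<y\le x$, so $|1-x/y|\le u_i$. For $i\ge j$, every $y\in Y_i$ satisfies $y\ge x$, so $|1-x/y|\le1$. Hence
\begin{equation}\label{eq:g}
|g(x)|\le\prod_{i<j}u_i^{a_i+r}\ \prod_{i\ge j}u_i^{a_i}.
\end{equation}
Note that $u_i<1$ for $i>j$. As $a_1=0$, this settles the case $j=1$.

Let $j\ge2$. Put $U_1=\prod_{i<j}u_i$ and $U_2=\prod_{i\ge j}u_i$, so that $U_1U_2=|p(x)|<1$. We claim that $U_2\le1$. This is clear if $u_j\le1$. If $u_j>1$, then $x>2\xi_j$, so $U_1>1$ and again $U_2<1$.

For $i<j$ the numbers $\ln u_i$ decrease, while the numbers $a_i+r$ are nondecreasing with mean $\bar a=w_{j-1}/(j-1)\le a_j$. By Chebyshev's sum inequality, the first product in (\ref{eq:g}) is at most $U_1^{\bar a}$. The second is at most $U_2^{a_j}\le U_2^{\bar a}$. Therefore $|g(x)|\le(U_1U_2)^{\bar a}\le1$.
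\end{proof}

Let $T_s$ be the Chebyshev polynomial of degree $s$. We set
$$\delta=\frac{\lambda_{r+1}}{\lambda_1}\sin^2\theta,\qquad s(m)=\max\Big\{0,\Big\lfloor\frac{m-\Delta_r(k)}{k}\Big\rfloor\Big\}.$$

\begin{theorem}\label{th:upper}
Let $0<\epsilon<1$ and $\cE_k(\Lambda_\perp)\le\epsilon$. Then for every full rank $Z\in\mathbb{R}^{n\times r}$ and every $m\ge0$,
$$\cE_m(P_DA)\le\frac1{T_{s(m)}(1/\epsilon')},\qquad \epsilon'=\frac{\epsilon+\delta}{1+\delta}.$$
\end{theorem}
\begin{proof}
The claim is trivial if $s(m)=0$, so let $s=s(m)\ge1$. There is a polynomial $p$ of the form in Lemma \ref{le:annihilate} with $\xi_1\ge\lambda_{r+1}$ and $|p(\lambda_j)|\le\epsilon$ for all $j>r$. Indeed, if $\Lambda_\perp$ has more than $k$ distinct eigenvalues, the minimizer for $\cE_k(\Lambda_\perp)$ alternates in sign on $k+1$ of them. Otherwise we take all the distinct eigenvalues as roots and add roots beyond $\lambda_n$.

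Let $K=\{x>0:|p(x)|\le\epsilon'\}$, and note that $\epsilon\le\epsilon'<1$. Let $Y$ be the set of the $\mu_j$ outside $K$. By Lemma \ref{le:angle}, $\mu_1\ge\lambda_{r+1}/(1+\delta)$. On $[0,\xi_1]$ the polynomial $p$ is nonnegative, decreasing and convex, so
$$p\Big(\frac{\lambda_{r+1}}{1+\delta}\Big)\le\frac{\delta\,p(0)+p(\lambda_{r+1})}{1+\delta}\le\epsilon'.$$
Thus $Y$ has no point in $(0,\xi_1]$. It has none in $[\xi_k,\infty)$, because $|p|$ increases there and $\mu_j\le\lambda_n$. Each interval $(\xi_j,\xi_{j+1})\setminus K$ is free of eigenvalues of $A$, so it contains at most $r$ points of $Y$.

Take $g$ from Lemma \ref{le:annihilate}, applied with $\epsilon'$. The polynomial
$$g(x)\,\frac{T_s(p(x)/\epsilon')}{T_s(1/\epsilon')}$$
has degree $\Delta_r(k)+sk\le m$ and equals one at zero. It vanishes on $Y$, and its modulus on $K$ is at most $1/T_s(1/\epsilon')$.
\end{proof}

For $Z=V$ the factor $g$ can be omitted, which gives the staircase $1/T_{\lfloor m/k\rfloor}(1/\epsilon)$. Theorem \ref{th:upper} shows that a small perturbation postpones this staircase by at most $\Delta_r(k)$ steps, with a small change in its heights. We now prove that random noise can force the whole delay, however weak the noise is.

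\begin{theorem}\label{th:lower}
Let $k\ge2$, $m_0\ge0$, $\epsilon,\eta\in(0,1)$ and $0<\lambda_1<\dots<\lambda_r<1-\epsilon$ be given. For every sufficiently small $\tau>0$ there is a sequence of diagonal SPD matrices $A$, with $N\to\infty$, that has the following properties. The $r$ smallest eigenvalues are the given ones, the set of the other eigenvalues does not depend on $N$, and $\cE_k(\Lambda_\perp)\le\epsilon$. For $Z$ given by (\ref{eq:noise}), with probability tending to one, $\delta\le2\tau/\lambda_1$ and
$$\cE_m(P_DA)\ge\frac{1-\eta}{T_{s(m)}(1/\epsilon)}\qquad\mbox{for all }m\le m_0.$$
\end{theorem}
\begin{proof}
For a finite set $X\subset(0,\infty)$ and $x\in X$, put
$$\pi_X(x)=\prod_{y\in X,\ y\ne x}\Big|1-\frac xy\Big|,\qquad \Gamma(X)=\sum_{x\in X}\frac1{\pi_X(x)}.$$
As in \cite{Gre}, Lagrange interpolation evaluated at zero gives
\begin{equation}\label{eq:lagrange}
\cE_m(X)\ge1/\Gamma(X)\qquad\mbox{for }m<|X|.
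\end{equation}

We first define $k$ clusters. Let $s$ range over $0,\dots,s_0$, where $s_0=s(m_0)$. Put $C_1^0=\{1\}$ and $C_1^s=\{1-\epsilon\cos(l\pi/s):0\le l\le s\}$ for $s\ge1$. Interpolating $T_s((1-x)/\epsilon)$ on $C_1^s$ shows that $\Gamma(C_1^s)=T_s(1/\epsilon)$. Let $L_1=1$, and let $L_j>2L_{j-1}$ be chosen below. For $2\le j\le k$ put
$$C_j^s=\{L_j(1+lh_j):1\le l\le a_j+s+1\},\qquad h_j=\frac{\epsilon}{(a_j+s_0+1)(2L_j)^{j-1}}.$$
Write $C_j=\bigcup_sC_j^s$. On $C_j$, the factor $|1-x/L_i|$ is at most $2L_j$ for $i<j$, at most $\epsilon(2L_j)^{1-j}$ for $i=j$, and at most one for $i>j$. Hence $\cE_k(C_1\cup\dots\cup C_k)\le\epsilon$.

Let $\Lambda_\perp$ contain each point of $C_j$ with multiplicity $N/(k|C_j|)$, where $N$ runs through the values that make these numbers integers. For $1\le j\le k$ define
$$\psi_i^{(j)}(x)=\frac{\lambda_i}{\lambda_i-x}+\frac\tau k\Big(k-j+\sum_{l=1}^j\frac1{|C_l|}\sum_{y\in C_l}\frac y{y-x}\Big).$$
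Then $\psi_i=\psi_i^{(k)}$ for every such $N$. The function $\psi_i^{(j)}$ has exactly one zero between any two consecutive clusters among $C_1,\dots,C_j$. If $j<k$, it also has exactly one zero to the right of $C_j$. Zeros for different $i$ are distinct, because
\begin{equation}\label{eq:diff}
\psi_i^{(j)}(x)-\psi_l^{(j)}(x)=\frac{x(\lambda_l-\lambda_i)}{(x-\lambda_i)(x-\lambda_l)}.
\end{equation}
Let $X_j^s$ consist of these zeros, for all $i$, together with $C_1^s\cup\dots\cup C_j^s$. Then
$$|X_j^s|=w_j+(s+1)j\quad(j<k),\qquad |X_k^s|=\Delta_r(k)+(s+1)k.$$
We choose $\tau,L_2,\dots,L_k$ in this order so that, for $j=1,\dots,k$,
\begin{equation}\label{eq:goal}
\Gamma(X_j^s)<\frac{T_s(1/\epsilon)}{1-\eta},\qquad s=0,\dots,s_0.
\end{equation}

Let $j=1$ and $\tau\to0$. For fixed $x>0$ we have $\tau^{-1}\psi_i^{(1)}(x/\tau)\to(k-1)/k-\lambda_i/x$. So the zero of $\psi_i^{(1)}$ to the right of $C_1$ is asymptotic to $k\lambda_i/((k-1)\tau)$. These $r$ zeros tend to infinity, and their ratios tend to limits different from one. Hence $\pi_{X_1^s}$ tends to infinity at each of them, and to $\pi_{C_1^s}$ on $C_1^s$. Thus $\Gamma(X_1^s)\to T_s(1/\epsilon)$, and (\ref{eq:goal}) holds for $j=1$ and all small $\tau$. Fix such a $\tau\le1$.

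Let $j\ge2$, keep the earlier choices fixed, and let $L=L_j\to\infty$. Since $\psi_i^{(j)}\to\psi_i^{(j-1)}$ pointwise, the points of $X_j^s$ to the left of $C_j$ converge to the points of $X_{j-1}^s$. We call them old and the other points new. If $j<k$, then for fixed $x>1$,
$$\psi_i^{(j)}(Lx)\to\frac\tau k\Big(k-j+\frac1{1-x}\Big).$$
So the $r$ new zeros are asymptotic to $L(1+1/(k-j))$. Between them the derivative of $\psi_i^{(j)}$ is $O(1/L)$, while (\ref{eq:diff}) has exact order $1/L$ for $i\ne l$. Their mutual distances are therefore bounded below by a positive constant. If $j=k$, there are no new zeros.

We now estimate $\pi=\pi_{X_j^s}$ at the new points. Each old point contributes a factor of exact order $L$. The factors between a point of $C_j^s$ and a new zero have positive limits. At a new zero, each other new zero contributes at least a constant times $1/L$. Since $|X_{j-1}^s|>r$, we get $\pi\to\infty$ there. At a point of $C_j^s$, each of the other $a_j+s$ points of $C_j^s$ contributes a factor of exact order $L^{1-j}$. So $\pi$ has the order of $L$ raised to the power
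$$|X_{j-1}^s|-(j-1)(a_j+s)=w_{j-1}-(j-1)(a_j-1).$$
This power is positive because $a_j=\lceil w_{j-1}/(j-1)\rceil$, so again $\pi\to\infty$. At an old point, the factors from the new points tend to one. We conclude that $\Gamma(X_j^s)\to\Gamma(X_{j-1}^s)$, and (\ref{eq:goal}) holds once $L_j$ is large.

Finally let $N\to\infty$. By (\ref{eq:interlace}), every point of every cluster is eventually an eigenvalue of $P_DA$. The other points of $X_k^s$ are the zeros of the $\psi_i$ in $k-1$ fixed gaps, each with $d\ge N/k$. By Theorem \ref{th:spectrum}, they are limits in probability of eigenvalues of $P_DA$. Since $\Gamma$ is continuous, with probability tending to one the nonzero spectrum contains, for each $s\le s_0$, a set of $\Delta_r(k)+(s+1)k$ points that satisfies the bound in (\ref{eq:goal}). As $m<\Delta_r(k)+(s(m)+1)k$, the lower bound follows from (\ref{eq:lagrange}). The bound on $\delta$ follows from $\lambda_{r+1}\le1$ and $\tan^2\theta\to\tau$.
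\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} together give, for all $r\ge1$, $k\ge2$, $m\ge0$ and $0<\epsilon<1$,
$$\lim_{\delta_0\downarrow0}\ \sup\big\{\cE_m(P_DA):\ \cE_k(\Lambda_\perp)\le\epsilon,\ \delta\le\delta_0\big\}=\frac1{T_{s(m)}(1/\epsilon)},$$
where the supremum runs over all $n$, $A$ and $Z$. In particular, noisy deflation can make almost no progress for $k+\Delta_r(k)-1$ steps, while one more step always reduces the relative error to $\epsilon'$. For a fixed matrix $\cE_m(P_DA)$ is continuous in $Z$, so the matrices in Theorem \ref{th:lower} must depend on $\tau$.

\section{Examples}
This section evaluates the formulas above. The measured iteration counts are quoted from \cite{Zhao}.

\subsection{A diagonal test matrix}
The first test matrix of \cite{Zhao} has the eigenvalues $10^{-7},\dots,10^{-1},1,10,10.1,\dots,209.1$, with $r=7$. Here $N=1993$ and $\sqrt{1+\bar\lambda}\approx10.5$. By (\ref{eq:z0}), $P_C$ needs about one more correct digit in the eigenvectors than $P_A$ to move the smallest eigenvalues equally far.

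\begin{table}[htbp]
\caption{The value $z_1^0$ from (\ref{eq:z0}) and the GMRES iteration counts reported in \cite{Zhao}. The variance $\sigma^2$ is one third of the squared amplitude, which matches the mean square of the noise used there.}
\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
noise amplitude & $10^{-2}$ & $10^{-3}$ & $10^{-4}$ & $10^{-5}$\\ \hline
$z_1^0$ for $P_A$ & 1.6e-06 & 1.5e-04 & 1.5e-02 & 1.5\\ \hline
iterations with $P_A$ & 231 & 167 & 117 & 96\\ \hline
$z_1^0$ for $P_C$ & 1.1e-07 & 1.5e-06 & 1.4e-04 & 1.3e-02\\ \hline
iterations with $P_C$ & 267 & 222 & 173 & 144\\ \hline
\end{tabular}\label{ta:zhao}
\end{table}

The counts in Table \ref{ta:zhao} show roughly this shift by one column. The comparison is only an illustration. The noise in \cite{Zhao} is uniform and not centered, and the constant in Theorem \ref{th:spectrum} is too large for a matrix of this order.

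\subsection{Values of the delay}
Table \ref{ta:delay} lists values of (\ref{eq:Delta}). Of the $\Delta_r(k)$ extra roots in Lemma \ref{le:annihilate}, only $r(k-1)$ annihilate the eigenvalues created by the noise. The others offset the growth that those factors cause on the higher clusters.

\begin{table}[htbp]
\caption{The delay $\Delta_r(k)$.}
\centering\small
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$k$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
$r=1$ & 2 & 5 & 8 & 12 & 16 & 20 & 24\\ \hline
$r=2$ & 4 & 9 & 15 & 22 & 29 & 37 & 45\\ \hline
$r=7$ & 14 & 32 & 52 & 74 & 98 & 123 & 149\\ \hline
\end{tabular}\label{ta:delay}
\end{table}

\section{Conclusion}
We have analysed three spectral preconditioners whose eigenvectors carry Gaussian noise with $(n-r)\sigma^2\le1$. In each gap of large effective dimension, the new eigenvalues follow $r$ scalar equations, with a relative error controlled by that dimension and $r$ alone. For deflated CG, the worst-case cost of vanishingly weak noise is a delay of exactly $\Delta_r(k)$ steps, and no other small perturbation of the coarse grid space costs more. The matrices that force this delay have very tight clusters and very large condition numbers. The exact delay under a bound on the condition number, and the exact delay for the coarse grid correction, remain open.

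\begin{thebibliography}{99}
\bibitem{AL} O. Axelsson and G. Lindskog, \emph{On the rate of convergence of the preconditioned conjugate gradient method}, Numer. Math., 48 (1986), pp. 499--523.
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e, \emph{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab., 33 (2005), pp. 1643--1697.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math., 227 (2011), pp. 494--521.
\bibitem{CLS} E. Carson, J. Liesen and Z. Strako\v{s}, \emph{Towards understanding CG and GMRES through examples}, arXiv:2211.00953.
\bibitem{DGMO} Y. Diouane, S. G\"urol, O. Mouhtal and D. Orban, \emph{Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems}, arXiv:2610.28808.
\bibitem{Farrell} P. E. Farrell, \emph{The number of distinct eigenvalues of a matrix after perturbation}, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 572--576.
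\bibitem{GG} L. Giraud and S. Gratton, \emph{On the sensitivity of some spectral preconditioners}, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 1089--1105.
\bibitem{Gre} A. Greenbaum, \emph{Comparison of splittings used with the conjugate gradient algorithm}, Numer. Math., 33 (1979), pp. 181--193.
\bibitem{GS} A. Greenbaum and Z. Strako\v{s}, \emph{Predicting the behavior of finite precision Lanczos and conjugate gradient computations}, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 121--137.
\bibitem{KR} K. Kahl and H. Rittich, \emph{The deflated conjugate gradient method: convergence, perturbation and accuracy}, Linear Algebra Appl., 515 (2017), pp. 111--129.
\bibitem{KY} A. Knowles and J. Yin, \emph{The isotropic semicircle law and deformation of Wigner matrices}, Comm. Pure Appl. Math., 66 (2013), pp. 1663--1749.
\bibitem{LM} B. Laurent and P. Massart, \emph{Adaptive estimation of a quadratic functional by model selection}, Ann. Statist., 28 (2000), pp. 1302--1338.
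\bibitem{OW} A. M. Odlyzko and H. S. Wilf, \emph{Functional iteration and the Josephus problem}, Glasgow Math. J., 33 (1991), pp. 235--240.
\bibitem{Tang} J. M. Tang, R. Nabben, C. Vuik and Y. A. Erlangga, \emph{Comparison of two-level preconditioners derived from deflation, domain decomposition and multigrid methods}, J. Sci. Comput., 39 (2009), pp. 340--370.
\bibitem{Ver} R. Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, arXiv:1011.3027.
\bibitem{Zhao} T. Zhao, \emph{A study on perturbation analysis of spectral preconditioners}, arXiv:1110.2105.
\bibitem{Zhao2} T. Zhao, \emph{A spectral analysis of subspace enhanced preconditioners}, arXiv:1304.2010.
\end{thebibliography}

\end{document}
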